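# The asymptotic price of build-up for Lennard-Jones clusters on a lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

Build-up methods compute a cluster of $n$ atoms by modifying a cluster of $n-1$ atoms. We determine what they can achieve for the untruncated 12-6 Lennard-Jones potential when the atoms are confined to a fixed three-dimensional Bravais lattice on which all pairs attract, such as the face-centered cubic lattice. Given an optimal cluster of $n-1$ atoms, one insertion comes within $o(1)$ of the optimal energy. Nevertheless, every sequence of optimal clusters must infinitely often relocate at least a constant times $n^{2/3}$ atoms, asymptotically the content of a largest facet. If each step may relocate a fraction $\theta\le1$ of that number, the infimum of the upper limit of the energy error divided by $n^{1/3}$ is an explicit constant times $1-\theta^2$. We also show that the minimum energy has no term of order $n^{1/3}$. When squared distances are rational, an algorithm that is polynomial in $n$ and uses no smaller cluster has error $o(n^{1/3})$. For the hexagonal close packing we prove the insertion result and the lower bound, without sharp constants. Atoms moving off the lattice are not treated.

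**Key words.** global optimization, build-up, Lennard-Jones potential function, lattice search, Wulff shape.

## 1 Introduction

A standard test for global optimization methods is the cluster problem

$$f_n=\min_{|X|=n}f(X),\qquad f(X)=\sum_{\{x,y\}\subset X}h(\|x-y\|),\qquad h(z)=\frac1{z^{12}}-\frac2{z^6},\tag{1}$$

where $X$ is a set of points in three-dimensional space. Many methods attack it by build-up: they solve the problem for one size and start from that solution at the next size (see, for example, Coleman, Shalloway, and Wu [9]). The algorithms of Liao [14] rest on the expectation that successive global solutions lie close together. His paper ends by asking how hard the problem with $n$ atoms is when a solution with $n-1$ atoms is supplied.

We study this expectation and this question for lattice search, in which $X$ is restricted to a fixed set $L$ of sites (see Northby [17] and Xue [20]). Here $L$ is a Bravais lattice, for example the face-centered cubic (fcc) lattice, or the hexagonal close packing (hcp). We assume that all pairs of sites attract, as they do at the usual spacing. The potential is not truncated.

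On a Bravais lattice the answer has three parts.

- The previous solution is very useful for one step: a single insertion gives energy $f_n+o(1)$.
- It cannot be followed from step to step. Every method that relocates $o(n^{2/3})$ atoms per step has error at least $cn^{1/3}$ infinitely often. We find the sharp trade-off between this error and the number of relocated atoms.
- Starting afresh does better. For rational lattice data, error $o(n^{1/3})$ can be reached in time polynomial in $n$.

The hardness results of Wille and Vennik [19] and Adib [1] take the sites or the interactions as input, so they do not address one fixed sequence of problems such as (1). The closest rigorous work concerns interactions of finite range. For nearest neighbors on the cubic lattice, optimal sets can be chosen nested (Bollobás and Leader [5]). Barber and Erde [2] asked whether this holds for every Cayley graph of $\mathbb Z^d$. Briggs and Wells [6] and Strachan and Swanepoel [18] gave counterexamples. The surface term of the energy and the limit shape were found by Barber and Erde [2] and Barber, Erde, Keevash, and Roberts [3], and for nearest neighbors on fcc and hcp by Cicalese, Kreutz, and Leonardi [8]. We need infinite range and one more order of accuracy. We know of no earlier bound, growing with $n$, on the rearrangement or the error forced on Lennard-Jones build-up.

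The basic idea comes from the physics of crystals. A new layer on a facet begins as an island, and the edge of the island creates an energy barrier (Burton, Cabrera, and Frank [7]; for finite crystals see Mullins and Rohrer [16] and Combe, Jensen, and Pimpinelli [10]). Bodineau, Schonmann, and Shlosman [4] and Ioffe and Shlosman [12] analyzed such layers rigorously in interface models at positive temperature. Landau [13] observed that van der Waals forces produce a facet in every rational direction. We show that optimal clusters avoid the barrier by storing atoms on the small facets until a whole layer can be moved at once. A method that moves few atoms has to climb the barrier.

Section 2 gives the model and the theorems. Section 3 proves the lower bounds and section 4 gives the matching algorithms. Section 5 treats the single step and hcp, and section 6 discusses what remains open.

## 2 The model problem

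We assume throughout that distinct sites of $L$ are more than $2^{-1/6}$ apart, so that $h<0$ on all pairs. We use coordinates in a basis of the translation lattice. Thus $L=\mathbb Z^3$ for a Bravais lattice, and $L=\mathbb Z^3\cup(\mathbb Z^3+b)$ with $b=(\frac13,\frac13,\frac12)$ for hcp. Lengths, areas and volumes refer to these coordinates from now on.

For a difference $v\ne0$ of two sites, let $w(v)$ be minus their pair energy, and put $w(0)=0$. Then $w$ is even and $0<w(v)\le C|v|^{-6}$ for $v\neq0$. The letters $c,C$ denote positive constants that may change from line to line.

A *cluster* is a finite subset of $L$. Put

$$I(A,B)=\sum_{x\in A,\,y\in B}w(x-y),\qquad e=\tfrac12I(\{x\},L),\qquad P(X)=\tfrac12I(X,L\setminus X).$$

The number $e$ does not depend on the site $x$, and $f(X)=-e|X|+P(X)$. We write $p(n)=f_n+en$ for the minimum of $P$ over clusters of $n$ atoms.

For $L=\mathbb Z^3$, the *Wulff shape* and its support function are

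$$W=\sum_{v}w(v)\,[-v/4,v/4],\qquad \varphi(\nu)=\tfrac14\sum_vw(v)|v\cdot\nu|.\tag{2}$$

Let

$$V=\operatorname{vol}W,\qquad \gamma=3V^{1/3},\qquad R_n=(n/V)^{1/3}.$$

For a primitive integer vector $\xi$, the face $F_\xi$ of $W$ with outer normal $\xi$ has the form $c_\xi+W_\xi$. Here $W_\xi$ is the part of the sum (2) with $v\cdot\xi=0$. It is two-dimensional, and we put

$$a_\xi=\frac{\operatorname{area}W_\xi}{|\xi|}=\frac1{8|\xi|}\sum_{u,v\perp\xi}w(u)w(v)\,|u\times v|,\qquad a=\max_\xi a_\xi .\tag{3}$$

The maximum exists because $\partial W$ has finite area. A largest facet of $R_nW$ has room for about $aR_n^2$ atoms. For fcc at unit spacing, the nearest neighbors in a close-packed plane already contribute $3$ to (3), so $a>3$.

### 2.1 The main results

A sequence of clusters $X_n$ with $|X_n|=n$ is a *$\theta$-build-up* if $|X_{n-1}\setminus X_n|\le\theta aR_n^2$ for all large $n$. There is no restriction on how the clusters are computed. For $\theta=0$ they are eventually nested.

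**Theorem 1** *Let $L$ be a Bravais lattice on which all pairs attract, and let $0\le\theta\le1$.*

*(a) Every $\theta$-build-up satisfies*

$$\limsup_{n\to\infty}\frac{f(X_n)-f_n}{R_n}\ \ge\ \frac a2\,(1-\theta^2).\tag{4}$$

*The same holds if, instead, $X_n$ arises from $X_{n-1}$ by adding one atom and then making any finite number of moves, each of which relocates at most $\theta aR_n^2$ atoms and does not increase $f$.*

*(b) For every $\varepsilon>0$ there is a $\theta$-build-up for which the left side of (4) is at most $\frac a2(1-\theta^2)+\varepsilon$.*

In particular, every sequence of optimal clusters has $\limsup|X_{n-1}\setminus X_n|/R_n^2\ge a$.

**Theorem 2** *On a Bravais lattice on which all pairs attract,*

$$f_n=-en+\gamma n^{2/3}+o(n^{1/3}).$$

*If the squared physical distances between sites are rational, a cluster of $n$ atoms with energy $f_n+o(n^{1/3})$ can be computed in time polynomial in $n$.*

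**Theorem 3** *Let $L$ be a Bravais lattice or hcp, with all pairs attracting. Then $f_n-f_{n-1}\to-e$. Given any optimal cluster $X$ of $n-1$ atoms, a vacant site $z$ with $f(X\cup\{z\})=f_n+o(1)$ can be found in $O(n^2)$ arithmetic operations.*

**Theorem 4** *Let $L$ be hcp, with all pairs attracting. There is $c>0$ such that every sequence of clusters with $|X_n|=n$ and $|X_{n-1}\setminus X_n|\le cn^{2/3}$ for large $n$ has $f(X_n)-f_n\ge cn^{1/3}$ infinitely often.*

### 2.2 Basic inequalities

The Loomis–Whitney inequality gives $P(X)\ge c|X|^{2/3}$. The sites in a ball of radius $r\ge1$ have $P\le Cr^2$. Like every cut function, $P$ satisfies

$$P(X\cup Y)+P(X\cap Y)\le P(X)+P(Y).\tag{5}$$

If $U$ is $X$ or $L\setminus X$ and $A\subset U$ is finite, then

$$2P(X\triangle A)-2P(X)=I(A,U\setminus A)-I(A,L\setminus U).\tag{6}$$

A *layer* of $\mathbb Z^3$ is the set of sites in a plane $\xi\cdot x=j$, with $j$ an integer. For hcp we use only the layers $x_3=\text{const}$. A site interacts equally with the two open sides of its layer. This follows by inversion for $\mathbb Z^3$ and by the mirror symmetry for hcp.

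For a finite subset $T$ of a layer $\Lambda$, put $P_\Lambda(T)=\frac12I(T,\Lambda\setminus T)$. Let $q(m)$, or $q_\xi(m)$, be its minimum over $|T|=m$. This function is subadditive, and $c\sqrt m\le q(m)\le C\sqrt m$.

**Lemma 2.1** *If $X$ lies in a closed half-space bounded by $\Lambda$, and $A\subset T=X\cap\Lambda$, then*

$$P(X)-P(X\setminus A)\ge P_\Lambda(T)-P_\Lambda(T\setminus A).\tag{7}$$

*Consequently $p$ is nondecreasing. Moreover, if a half-space bounded by a layer contains $m$ atoms of an arbitrary cluster $X$, then*

$$P(X)\ge p(|X|-m)+q(m).\tag{8}$$

**Proof.** By (6), twice the left side of (7) is $I(A,L\setminus X)-I(A,X\setminus A)$. The terms inside $\Lambda$ give twice the right side. The other terms have a nonnegative sum, because one side of $\Lambda$ is entirely vacant.

If $A$ consists of the lexicographically last atom of a nonempty top layer, the right side of (7) is nonnegative. Hence $p$ is nondecreasing. Removing whole layers one at a time and using subadditivity gives (8). □

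The next lemma is a discrete form of the usual density estimate for perimeter minimizers (see Maggi [15]).

**Lemma 2.2** *Let $U$ be $X$ or $L\setminus X$, and let $\kappa\ge0$. Suppose that $P(X)\le P(X\triangle A)+\kappa|A|$ for every finite $A\subset U$. Then a ball of radius $r$ centered at a site of $U$ contains at least $cr^3$ sites of $U$, whenever $r\ge1$ and $\kappa r\le c$.*

**Proof.** Let $A_j$ be the part of $U$ within distance $j$ of the center. By (6) and the hypothesis,

$$P(A_j)\le I(A_j,U\setminus A_j)+\kappa|A_j|.$$

For $j\le r$ the last term is at most half of the lower bound $c|A_j|^{2/3}$ for $P(A_j)$. Thus $|A_j|^{2/3}\le CI(A_j,U\setminus A_j)$.

A pair $x,y$ is counted on the right for at most $|x-y|+1$ integers $j$. Therefore $\sum_{j\le k}|A_j|^{2/3}\le C|A_k|$ for $k\le r$. Since $|A_0|=1$, induction gives $|A_k|\ge c(k+1)^3$ for a sufficiently small $c$. □

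As $p$ is nondecreasing, the lemma applies with $\kappa=0$ to the vacant sites of every optimal cluster.

We quote the Wulff inequality and its stability (Figalli, Maggi, and Pratelli [11, Theorem 1.1]). Let $W\subset\mathbb R^d$ be a symmetric convex body with support function $\varphi$, and let $E$ have finite volume and perimeter. Then

$$\int_{\partial E}\varphi(\nu)\ge d(\operatorname{vol}W)^{1/d}(\operatorname{vol}E)^{1-1/d}.$$

If the ratio of the two sides is at most $1+\delta$, then $E$ differs in volume at most $C\sqrt\delta\operatorname{vol}E$ from some homothetic copy of $W$ of the same volume. By the coarea formula, a smooth integrable function $u$ with $0\le u\le1$ satisfies

$$\int\varphi(\nabla u)\ge d(\operatorname{vol}W)^{1/d}\int_0^1(\operatorname{vol}\{u>\alpha\})^{1-1/d}\,d\alpha.\tag{9}$$

## 3 The lower bound

In this section and the next, $L=\mathbb Z^3$. We put

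$$D(X)=P(X)-\gamma|X|^{2/3}.$$

With $R=R_n$ we have $\gamma n^{2/3}=3VR^2$, and

$$\gamma n^{2/3}-\gamma(n-m)^{2/3}=2m/R+O(1)\quad\text{for }m=O(R^2).\tag{10}$$

We also use the elementary inequality

$$x^{2/3}\ge1+\tfrac23(x-1)-(x-1)^2\qquad(x\ge0).\tag{11}$$

**Proposition 3.1** *Uniformly over clusters, $D(X)\ge-o(|X|^{1/3})$. For each $\xi$, $q_\xi(m)\ge(2-o(1))\sqrt{a_\xi m}$.*

**Proof.** Call $n$ a record if it minimizes $p(k)-\gamma k^{2/3}$ over $0\le k\le n$. It is enough to prove the first assertion for an optimal cluster $X$ whose size $n$ is a large record. For such a cluster $P(X)\le3VR^2$, and

$$P(X)-P(X\setminus A)\le\gamma n^{-1/3}|A|\qquad(A\subset X).$$

Lemma 2.2 therefore applies to both the occupied and the vacant sites, up to radius $cR$.

*Smoothing.* Let $\chi$ be the indicator function of $X+[0,1)^3$, and let $N_v$ be the number of $x\in X$ with $x+v\notin X$. Then

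$$P(X)=\tfrac12\sum_v w(v)N_v,\qquad \|\chi(\cdot+v)-\chi\|_1=2N_v.$$

The total variation of $\chi$ is at most $CR^2$.

Let $\rho_s$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2/s^2})$. Its derivatives of order $k$ are bounded by $C_ks^{-k}\rho_s$. Writing $\partial_v=v\cdot\nabla$, we claim that

$$\|\partial_v(\chi*\rho_s)\|_1\le2N_v+C|v|R^2\min\{1,(|v|/s)^4\}.\tag{12}$$

For $|v|>cs$ this follows from the bound on the total variation. For $|v|\le cs$, the function $\psi=\rho_s-\partial_v^2\rho_s/24$ is a probability density. Let $\lambda_v$ be the uniform probability measure on $[-v/2,v/2]$. Taylor's formula gives $\|\lambda_v*\psi-\rho_s\|_1\le C(|v|/s)^4$. Also $\partial_v\chi*\lambda_v=\chi(\cdot+v/2)-\chi(\cdot-v/2)$. These two facts prove (12).

We will sum the errors using

$$\sum_{|v|\le r}w(v)|v|^5\le Cr^2,\qquad\sum_{|v|>r}w(v)|v|\le Cr^{-2}.\tag{13}$$

*The long bonds.* Fix $0<\varepsilon<1$. Put $s=\varepsilon\sqrt R$, $S=R^{3/4}$, $u=\chi*\rho_s$ and $\tilde u=u*\rho_S$. By (12) and (13),

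$$\int\varphi(\nabla u)\le P(X)+CR^2/s^2\le(3V+o(1))R^2.$$

Since $\|\tilde u-\chi\|_1\le CSR^2=o(n)$, inequality (9) gives $\int\varphi(\nabla\tilde u)\ge(3V-o(1))R^2$. Hence the nonnegative function

$$\Delta(v)=R^{-2}\big(\|\partial_vu\|_1-\|\partial_v\tilde u\|_1\big)$$

satisfies $\sum_vw(v)\Delta(v)\to0$. All weights are positive, so $\Delta(v)\to0$ for every integer vector $v$. On $\mathbb R^3$ the function $\Delta$ is positively homogeneous and has a bounded Lipschitz constant. Therefore $\Delta(v)\le o(1)|v|$ uniformly in $v$.

Now $\|\partial_v\tilde u\|_1\le\|\partial_v(\chi*\rho_S)\|_1$, so (12) at scale $S$ gives

$$\|\partial_vu\|_1\le2N_v+|v|R^2\big(o(1)+C\min\{1,(|v|/S)^4\}\big).$$

We use this bound for $|v|>\varepsilon^2s$, and (12) for $|v|\le\varepsilon^2s$. By (13),

$$\int\varphi(\nabla u)\le P(X)+C\varepsilon^2R+o(R).\tag{14}$$

*The level sets.* Let $d(x)$ be the distance from $x$ to the boundary of $X+[0,1)^3$. If $d(x)\le s$, the two density estimates give $c\le u(x)\le1-c$. Hence

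$$\operatorname{vol}\{d\le s\}\le C\|u-\chi\|_1\le CsR^2.$$

A maximal $2s$-separated subset of the boundary thus has at most $CR^2/s^2$ points. It follows that $\operatorname{vol}\{d\le js\}\le Cj^3sR^2$ for $j\ge1$. Moreover $|u-\chi|\le C\exp(-d/2s)$. Minkowski's integral inequality now gives

$$\Big(\int_0^1(\operatorname{vol}\{u>\alpha\}-n)^2\,d\alpha\Big)^{1/2}\le\int|u-\chi|^{1/2}\le CsR^2.$$

The mean of $\operatorname{vol}\{u>\alpha\}$ over $\alpha\in(0,1)$ is exactly $n$. So (9) and (11) yield

$$\int\varphi(\nabla u)\ge\gamma n^{2/3}-Cs^2=\gamma n^{2/3}-C\varepsilon^2R.$$

Together with (14) this proves the first assertion, since $C$ does not depend on $\varepsilon$.

*The plane.* Rescale the layer so that its cells have area one. Then $W_\xi$ has area $a_\xi$. Smooth an optimal set of $m$ sites at scale $s=m^{1/4}$. Estimate (12) holds with $\sqrt m$ in place of $R^2$, and the weighted sum of its errors is $o(\sqrt m)$. Also $\|u-\chi\|_1=o(m)$. Inequality (9) with $d=2$ gives the second assertion. □

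Suppose that a half-space bounded by a layer normal to $\xi$ contains $\sigma^2a_\xi R^2$ atoms of a cluster $X$ of size $n$, where $0\le\sigma\le1$. Then (8), (10) and Proposition 3.1 give the barrier

$$D(X)\ge2a_\xi R(\sigma-\sigma^2)-o(R).\tag{15}$$

**Proposition 3.2** *Let $0\le\theta<1$. Let $Z_i$ be clusters with $|Z_i|\to\infty$ and $|Z_i|-|Z_{i-1}|\in\{0,1\}$, and write $r_i=R_{|Z_i|}$. If $|Z_{i-1}\setminus Z_i|\le\theta ar_i^2$ for large $i$, then $\limsup D(Z_i)/r_i\ge\frac a2(1-\theta^2)$.*

**Proof.** We may assume that $P(Z_i)=O(r_i^2)$. Choose $\xi$ with $a_\xi=a$ and an integer vector $v$ with $\xi\cdot v=1$. Atoms in one layer lie on distinct lines parallel to $v$. Each layer therefore contains at most $N_v=O(r_i^2)$ atoms of $Z_i$.

Fix a large $i_0$ and a slab of finitely many layers containing $Z_{i_0}$. As $i\to\infty$, this slab contains only $O(r_i^2)$ atoms. So one of the two half-spaces outside it, say $H$, contains more than $ar_i^2$ atoms at some later time.

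The quantity $\mu_i=|Z_i\cap H|/(ar_i^2)$ thus passes from $0$ to more than $1$. It increases by at most $\theta+o(1)$ per step. When it first reaches $(1-\theta)^2/4$, it is at most

$$(1-\theta)^2/4+\theta+o(1)=(1+\theta)^2/4+o(1).$$

At that time $\sigma=\sqrt{\mu_i}$ satisfies $\sigma-\sigma^2\ge(1-\theta^2)/4-o(1)$. Apply (15) and let $i_0\to\infty$. □

Allowing rigid motions between steps does not help. Two clusters with $P=O(R^2)$ that overlap in all but $O(R^2)$ atoms share an affine basis of the lattice. The motion is then a symmetry of $L$ and can be undone.

## 4 The proposed algorithms

### 4.1 A family of good clusters

Let $g$ be the norm whose unit ball is $W$. If $\nu,\nu'$ are not parallel, some integer vector has $v\cdot\nu>0>v\cdot\nu'$. Hence $\varphi(\nu+\nu')<\varphi(\nu)+\varphi(\nu')$. It follows that every boundary point of $W$ has exactly one normal. Thus $g$ is continuously differentiable away from $0$, and distinct facets are disjoint.

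For $M\ge1$, let $\Xi_M$ be the set of primitive vectors with $|\xi|\le M$. Define the polyhedral norm

$$g_M(x)=\max_{\xi\in\Xi_M}\frac{\xi\cdot x}{\varphi(\xi)}\le g(x).$$

We will often count sites in a layer $\xi\cdot x=t\varphi(\xi)+O(1)$, with $\xi$ fixed and $t\to\infty$. The sites with $g\le t+O(1)$ lie within $o(t)$ of $tF_\xi$. Near a compact subset of the relative interior of $F_\xi$, we have $g(y)=\xi\cdot y/\varphi(\xi)$. There $\xi'\cdot y/\varphi(\xi')$ stays below a constant less than $1$ for each fixed $\xi'\ne\xi$.

Now intersect such a layer with a body $z+t'W$ that meets its plane, where $z$ and $t'-t$ are bounded. Impose also finitely many conditions $\xi'\cdot x\le t\varphi(\xi')+O(1)$ with $\xi'\ne\xi$. By the preceding remarks, the remaining sites fill a region whose outline is within $o(t)$ of that of $tF_\xi$. They number $(a_\xi+o(1))t^2$. We call such a set a *full layer*.

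The facets outside $\Xi_M$ provide the storage mentioned in the introduction. The next lemma says that it fills in small increments and has arbitrarily large capacity.

**Lemma 4.1** *(a) For every $\varepsilon>0$ there are $M$ and $\eta\in(0,1)$ such that, for large $t$, at most $\varepsilon t^2$ sites satisfy $t\le g(x)\le t+\eta$ and $g_M(x)<g(x)$.*

*(b) For every $M$ and $C_0$ there is $k$ such that, for large $\tau$, at least $V\tau^3+C_0\tau^2$ sites satisfy $g_M(x)<\tau$ and $g(x)\le\tau+k$.*

**Proof.** (a) Divide space into cubes of side $\ell\ge1$. The shell $t\le g\le t+\eta$ meets at most $Ct^2/\ell^2$ of them. Cubes in which the sites of the shell are collinear contribute at most $Ct^2/\ell$ sites altogether. Fix $\ell$ so that this is at most $\varepsilon t^2/2$.

Choose $M$ so that $\Xi_M$ contains the primitive normals of all planes spanned by two integer vectors of length at most $2\ell$. Let $\Gamma$ be the union of the relative boundaries of the facets $F_\xi$, $\xi\in\Xi_M$. Fix $\delta>0$. We claim that, for small $\eta$ and large $t$, every site still to be counted lies within $\delta t$ of $t\Gamma$.

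Otherwise there is a sequence with $\eta\to0$, $t\to\infty$ and $x/t\to y\in\partial W\setminus\Gamma$. After passing to a subsequence, $x+v_1$ and $x+v_2$ lie in the shell for two fixed independent integer vectors of length at most $2\ell$. Then

$$\nabla g(y)\cdot v_i=\lim\,\big(g(x+v_i)-g(x)\big)=0\qquad(i=1,2).$$

So $y$ lies in the relative interior of some $F_\xi$ with $\xi\in\Xi_M$. But then $g_M=g$ near $y$, which contradicts $g_M(x)<g(x)$.

The set $\Gamma$ consists of finitely many convex curves. The $\delta t$-neighborhood of $t\Gamma$ is therefore covered by $C_M/\delta$ balls of radius $2\delta t$. Each contains at most $C\delta^2t^2$ sites of the shell. A small $\delta$ makes the total at most $\varepsilon t^2/2$.

(b) At least $V\tau^3-C\tau^2$ sites have $g<\tau$. Fix a primitive $\xi_0\notin\Xi_M$. Each layer with $\tau\varphi(\xi_0)\le\xi_0\cdot x\le(\tau+k)\varphi(\xi_0)$ supplies a further full layer of $(a_{\xi_0}+o(1))\tau^2$ sites. Since $a_{\xi_0}>0$, a large $k$ suffices. □

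From now on we fix $\varepsilon$, and take $M$ and $\eta$ from part (a).

A cluster is *convex* if it contains all sites in its convex hull. For such a cluster, $N_v$ is the number of cosets $x+\mathbb Zv$ that it meets. Hence

$$X\subset Y,\ X\text{ convex}\quad\Longrightarrow\quad P(X)\le P(Y).\tag{16}$$

The *Wulff order* lists the sites by increasing $g$, with ties broken lexicographically. Its initial segments are convex. We say that an initial segment $B$ has *radius* $t$ if it contains all sites with $g<t$ and none with $g>t$.

**Proposition 4.2** *Fix $k$ and let $t$ be large. Let $B$ have radius $t$, and let $j_\xi$ be integers with $(t-k)\varphi(\xi)\le j_\xi<t\varphi(\xi)$. Then*

$$X=\{x\in B:\ \xi\cdot x\le j_\xi\ \text{ for all }\xi\in\Xi_M\}$$

*satisfies $D(X)\le3\varepsilon t$.*

**Proof.** Put $t'=t+\eta/2$ and $Y_z=L\cap(z+t'W)$, and average over $z$ in a unit cell. The mean of $N_v$ is

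$$\operatorname{vol}\big(t'W\setminus(t'W-v)\big)\le\tfrac12t'^2\int_{\partial W}|v\cdot\nu|.$$

So the mean of $P(Y_z)$ is at most $t'^2\int_{\partial W}\varphi(\nu)=3Vt'^2$. The size $|Y_z|$ has mean $Vt'^3$ and deviates from it by $O(t^2)$. By (11), the mean of $D(Y_z)$ is at most $C$.

Proposition 3.1 gives $D(Y_z)\ge-o(t)$ for every $z$. The set $\{g(z)\le\eta/2\}$ has a fixed positive measure modulo $L$, so it contains a point $z$ with $D(Y_z)\le o(t)$. For this point,

$$B\subset Y_z\subset\{g\le t+\eta\}.$$

Remove top layers from $Y_z$, one at a time, until all the conditions $\xi\cdot x\le j_\xi$ hold. A bounded number of layers is removed, and each is full. By (7) and Proposition 3.1, each removal lowers $P$ by at least $2a_\xi t-o(t)$. By (10), it lowers $\gamma|\cdot|^{2/3}$ by $2a_\xi t+o(t)$. The resulting cluster $Y$ therefore has $D(Y)\le o(t)$.

Finally, $X$ is a convex subset of $Y$. Every site of $Y\setminus X$ has $g_M<t\le g\le t+\eta$, so there are at most $\varepsilon t^2$ of them. By (16) and (10), $D(X)\le D(Y)+2\varepsilon t+o(t)$. □

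We next allow one incomplete layer. Fix an enumeration of $\Xi_M$. To a site $x\ne0$ attach three quantities:

- the number $\tau=g_M(x)$;
- the last $\xi\in\Xi_M$ for which $\xi\cdot x=\tau\varphi(\xi)$;
- the least $\sigma\ge0$ for which $x\in\tau(c_\xi+\sigma W_\xi)$.

The *layer order* puts $0$ first and sorts the other sites by $\tau$, then by $\xi$, then by $\sigma$, and then lexicographically. It grows a polytope one face at a time, filling each face outward from the center of the corresponding facet.

**Proposition 4.3** *Fix $k$. Let $\Omega$ be an initial segment of the layer order whose last site has data $(\tau,\xi,\sigma)$, with $\tau$ large. Let $B$ have radius $t\in[\tau+1,\tau+k]$. Then, with $\bar\sigma=\min\{\sigma,1\}$,*

$$D(\Omega\cap B)\le2a_\xi\tau(\bar\sigma-\bar\sigma^2)+4\varepsilon\tau.$$

**Proof.** Add to $\Omega$ all remaining sites with the same $\tau$ and $\xi$, and call the result $\Omega^+$. It is defined by the inequalities $\xi'\cdot x\le\tau\varphi(\xi')$, $\xi'\in\Xi_M$, taken strictly for those $\xi'$ that come after $\xi$. Proposition 4.2, with a larger constant $k$, gives $D(\Omega^+\cap B)\le3\varepsilon t$.

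The top layer $T\subset\Lambda$ of $\Omega^+\cap B$ in direction $\xi$ is full. Hence $P_\Lambda(T)\ge2a_\xi\tau-o(\tau)$. The part $T'=T\cap\Omega$ is convex, has $(\bar\sigma^2a_\xi+o(1))\tau^2$ sites, and lies in a translate of $rW_\xi$ with $r=(\bar\sigma+o(1))\tau$.

For a nonzero integer vector $v\perp\xi$, the number of cosets of $\mathbb Zv$ in $\Lambda$ that meet this translate is at most

$$\frac r{2|\xi|}\sum_{u\perp\xi}w(u)|u\times v|+C|v|.$$

Indeed, the first term is $|v|/|\xi|$ times the width of $rW_\xi$ across $v$. Summing with weights $w(v)/2$ and using (3) gives $P_\Lambda(T')\le2a_\xi\bar\sigma\tau+o(\tau)$.

By (7), removing $T\setminus T'$ lowers $P$ by at least $2a_\xi\tau(1-\bar\sigma)-o(\tau)$. By (10), it lowers $\gamma|\cdot|^{2/3}$ by $2a_\xi\tau(1-\bar\sigma^2)+o(\tau)$. Subtracting proves the claim. □

### 4.2 An asymptotically best build-up

The following algorithm skips the islands that lie near the top of the barrier. Let $V_M=\operatorname{vol}\{g_M\le1\}$.

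**Algorithm 1**

*Initialization.* Choose $\theta'\in(0,1)$ and a large constant $k_0$. Put $J=\big(\frac{1-\theta'}2,\frac{1+\theta'}2\big)$.

*For each sufficiently large $n$, do*

(1). Let $\Omega_n$ consist of the first $\lfloor V_M(R_n-k_0)^3\rfloor$ sites in the layer order.

(2). Let $\Omega'_n$ be the longest initial segment of $\Omega_n$ whose last site has $\sigma\notin J$.

(3). Let $X_n$ consist of the first $n$ sites of $\Omega'_n$ in the Wulff order.

*End*

**Proposition 4.4** *For large $n$, Algorithm 1 is well defined and satisfies*

$$|X_{n-1}\setminus X_n|\le(\theta'a+o(1))R_n^2,\qquad D(X_n)\le\big(\tfrac a2(1-\theta'^2)+4\varepsilon+o(1)\big)R_n.$$

**Proof.** Every sufficiently late face begins with sites having $\sigma<(1-\theta')/2$. So step (2) deletes sites of the last face only, and it deletes at most $(\theta'a+o(1))R_n^2$ of them.

Counting lattice points shows that the last site of $\Omega'_n$ has $\tau=R_n-k_0+O(1)$, with a constant independent of $k_0$. By Lemma 4.1(b), $\Omega'_n$ contains at least $n$ sites with $g\le\tau+k$, for a fixed $k$. Thus $X_n=\Omega'_n\cap B$, where $B$ has radius $t\le\tau+k$. Since $|B|\ge n$, we also have $t\ge R_n-C\ge\tau+1$ if $k_0$ is large. For $\sigma\notin J$ we have $\bar\sigma-\bar\sigma^2\le(1-\theta'^2)/4$. Proposition 4.3 now gives the bound on $D$.

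The sets $\Omega'_n$ increase with $n$. Both $X_{n-1}$ and $X_n\cap\Omega'_{n-1}$ are initial segments of $\Omega'_{n-1}$ in the Wulff order. Hence

$$|X_{n-1}\setminus X_n|\le|\Omega'_n\setminus\Omega'_{n-1}|\le|\Omega_n\setminus\Omega_{n-1}|+|\Omega_{n-1}\setminus\Omega'_{n-1}|.$$

The first term on the right is bounded, and the second was estimated above. □

Letting $\theta'\to1$ and $\varepsilon\to0$, and using Proposition 3.1, we obtain the expansion in Theorem 2. Therefore, uniformly over clusters of $n$ atoms,

$$f(X)-f_n=D(X)+o(R_n).\tag{17}$$

**Proof of Theorem 1.** Part (a) is trivial for $\theta=1$. For $\theta<1$, inequality (4) follows from Proposition 3.2 and (17).

For the version with descent moves, apply Proposition 3.2 to the sequence of all intermediate clusters. Adding an atom lowers $f$, so every intermediate cluster $Z$ of size $n$ has $f(Z)\le f(X_{n-1})$. Since $p$ is nondecreasing, $f_n\ge f_{n-1}-e$. Thus

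$$f(Z)-f_n\le f(X_{n-1})-f_{n-1}+e,$$

and (4) follows.

For (b) with $\theta>0$, use Algorithm 1 with $\theta'$ slightly below $\theta$ and with $\varepsilon$ small.

For (b) with $\theta=0$, grow two sets together. A site $x$ enters $\Omega$ at time $g_M(x)$ and enters $B$ at time $g(x)-1$. Process these events singly, respecting the layer order for $\Omega$ and the Wulff order for $B$. The set $\Omega\cap B$ gains at most one site per event and exhausts $L$. It therefore passes through nested clusters $X_n$ of all sizes. At late times we may take $\tau+1\le t\le\tau+C$, and $\tau=R_n+O(1)$. Proposition 4.3 gives $D(X_n)\le(a/2+4\varepsilon+o(1))R_n$, and $\varepsilon$ is arbitrary. □

### 4.3 An algorithm that uses no smaller cluster

Suppose now that squared physical distances are rational. Each $w(v)$ is then a rational number with $O(\log(2+|v|))$ digits.

**Algorithm 2**

*Initialization.* Truncate the sums (2) at $|v|\le n$. Let $\hat\varphi$ and $\hat g$ be the resulting support function and norm.

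*For all integers $1\le M,\tau\le n$, do*

(1). Form $\Omega=\{x\in L:\ \xi\cdot x\le\tau\hat\varphi(\xi)\text{ for all }\xi\in\Xi_M\}$.

(2). If $|\Omega|\ge n$, record its first $n$ sites in order of $\hat g$, with ties broken lexicographically.

*End.* Return a recorded cluster of least energy.

**Proof of Theorem 2.** The expansion was proved above. In Algorithm 2, each $\Omega$ has $O(n^3)$ sites. Each value of $\hat g$ is the value of a rational linear program of polynomial size. The running time is therefore polynomial in $n$.

Given $\varepsilon$, consider the pass with $M$ from Lemma 4.1(a) and $\tau=\lfloor R_n\rfloor-k_0$, where $k_0$ is a large integer. By (13), $\hat\varphi\le\varphi$ and $\hat g\ge g$, with relative errors $O(n^{-2})$. Hence $\Omega$ contains all sites with $g_M<\tau-1$ and none with $g_M>\tau$.

As in Proposition 4.4, a cluster $X$ is recorded, and the value $t$ of $\hat g$ at its last site satisfies $\tau+2\le t\le\tau+k$ for a fixed $k$. The cluster $X$ is convex and is contained in $Y=\Omega\cap\{g\le t\}$. Proposition 4.2 gives $D(Y)\le3\varepsilon t$.

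The sites of $Y\setminus X$ have $g_M<t-\eta\le g\le t$, so there are at most $\varepsilon t^2$ of them. By (16) and (10), $D(X)\le6\varepsilon t$. Since $\varepsilon$ is arbitrary, (17) completes the proof. □

## 5 A single step, and the hexagonal close packing

For hcp we define

$$\varphi(\nu)=\tfrac12\sum_{v\in\mathbb Z^3}w(v)|v\cdot\nu|+\tfrac12\min_{\alpha\in\mathbb R}\sum_{v\in\mathbb Z^3+b}w(v)|v\cdot\nu-\alpha|.\tag{18}$$

This is the infinite-range form of the cell formula used in [8]. The second term is a seminorm, and the first is a strictly convex norm. So the body $W$ with support function $\varphi$ again defines a norm $g$ that is continuously differentiable away from $0$. For hcp we put $V=\operatorname{vol}W$ and define $R=R_n$ by $n=2VR^3$.

**Lemma 5.1** *Let $L$ be a Bravais lattice or hcp. After a translation by an integer vector, an optimal cluster of $n$ atoms differs from $L\cap RW$ in $o(R^3)$ sites, and it contains every site with $g\le R-o(R)$.*

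**Proof.** We treat hcp. The Bravais case is the same with one sublattice. Let $\chi_0,\chi_1$ be the indicator functions of the unit cells attached to the atoms on the two sublattices. Then

$$P(X)=\tfrac14\sum_{i=0,1}\ \sum_{v\in\mathbb Z^3}w(v)\|\chi_i(\cdot+v)-\chi_i\|_1+\tfrac12\sum_{v\in\mathbb Z^3+b}w(v)\|\chi_1(\cdot+v)-\chi_0\|_1.\tag{19}$$

For an upper bound, take a polytope $K$ close to $W$ that contains $W$ in its interior. Occupy the sites of $\mathbb Z^3$ in $RK$. On the other sublattice use $RK$ with each face moved outward by an $\alpha$ that is optimal in (18) for its unit normal. Average over a common translation of the two polytopes.

The mean of $P$ is (19) evaluated on the indicator functions of the polytopes. Each norm there is at most $C(1+|v|)R^2$, so dominated convergence gives the value $R^2\int_{\partial K}\varphi+o(R^2)$. All these clusters have more than $n$ atoms. Since $p$ is nondecreasing, letting $K\to W$ gives $p(n)\le(3V+o(1))R^2$.

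Now let $X$ be optimal, and put $u_i=\chi_i*\rho_s$ with $s=\sqrt R$. Replacing $\chi_i$ by $u_i$ does not increase (19). We have

$$\|u_i(\cdot+v)-u_i-\partial_vu_i\|_1\le C|v|R^2\min\{1,|v|/s\}.$$

Also $\|\chi_0-\chi_1\|_1\le CR^2$, so $\|\nabla u_0-\nabla u_1\|_1=o(R^2)$. Taking $\alpha=u_0-u_1$ pointwise in (18) gives

$$\int\varphi(\nabla u_1)\le P(X)+o(R^2)\le(3V+o(1))R^2.$$

At levels between $R^{-1/4}$ and $1-R^{-1/4}$, the superlevel sets of $u_1$ differ from $\{\chi_0=1\}$ and $\{\chi_1=1\}$ in volume $o(R^3)$. By the coarea formula, one of them has $\varphi$-perimeter at most $(3V+o(1))R^2$. Stability of the Wulff inequality gives the first assertion.

By Lemma 2.2, a vacant site at depth $\delta R$ in $RW$ would force $c\delta^3R^3$ vacant sites in $RW$. This proves the second assertion. □

**Proof of Theorem 3.** Position $X$ as in Lemma 5.1. Fix a nonzero vector $\nu$ and a point $y\in\partial W$ with outer normal $\nu$. Let $z$ be a vacant site that minimizes $g(z-Ry/2)$.

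By Lemma 5.1 there are vacant sites within $o(R)$ of $Ry$. Therefore $g(z-Ry/2)\le R/2+o(R)$, while $g(z)\ge R-o(R)$. Every limit point $y'$ of $2z/R-y$ thus satisfies $g(y')\le1$ and $g((y+y')/2)\ge1$. The supporting plane at this midpoint contains both $y$ and $y'$. Hence $y'\in\partial W$ and its normal is $\nu$. It follows that

$$\nabla g(z-Ry/2)\to\nu/\varphi(\nu).$$

Fix $\ell\ge1$. For large $n$, the minimality of $z$ implies that every site $z+v$ with $|v|\le\ell$ and $v\cdot\nu<0$ is occupied. Take $\nu=(\delta^2,\delta,1)$, with $\delta>0$ small in terms of $\ell$. Within distance $\ell$ of $z$, the occupied sites then include all lower horizontal layers and a lexicographic half of the layer of $z$. Thus $I(\{z\},X)\ge e-C\ell^{-3}$, and

$$p(n-1)\le p(n)\le P(X\cup\{z\})=p(n-1)+e-I(\{z\},X)\le p(n-1)+C\ell^{-3}.$$

Since $\ell$ is arbitrary, both limits follow. The site $z-(1,0,0)$ is occupied. It is therefore enough to test the vacant sites of $X+(1,0,0)$ and keep the best one. □

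For hcp we have no analogue of Theorem 2. The following weaker statement takes its place.

**Proposition 5.2** *Let $L$ be hcp. For each small $\varepsilon>0$ there is $\beta>0$ such that, with $r=\beta R_n$ and $n$ large,*

$$p(n+m)\le p(n)+C\varepsilon^2r\qquad\text{for }0\le m\le(\varepsilon r)^2.$$

*The constant $C$ depends only on $L$.*

**Proof.** Let $X$ be an optimal cluster of $n$ atoms, positioned as in Lemma 5.1. Among nonempty clusters in the ball of radius $r$ about $0$, let $Y$ minimize $\kappa=P(Y)/|Y|$. Then $\kappa\le C/r$, and

$$P(Y)-P(Z)\le\kappa|Y\setminus Z|\qquad(Z\subset Y).\tag{20}$$

Let $y_*$ be a point of $Y$ farthest from $0$, and put $\nu=y_*/|y_*|$. For $y\in Y$,

$$\nu\cdot(y-y_*)\le-|y-y_*|^2/(2r).\tag{21}$$

Choose $x_0\in\partial(RW)$ with outer normal $\nu$. The gradient of $g$ is uniformly continuous near $\partial W$. So, if $\beta$ is small in terms of $\varepsilon$, the conditions

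$$|x-x_0|\le4r,\qquad\nu\cdot(x-x_0)\le-\varepsilon^2r/4$$

imply $g(x)\le R-c\varepsilon^2r$. For large $n$, every site satisfying them belongs to $X$.

Translate $Y$ by integer vectors, in unit coordinate steps, so that $y_*$ follows the segment from $x_0-\varepsilon^2r\nu/2$ to $x_0+\varepsilon^2r\nu/8$ at bounded distance. For each translate $Y'$, inequality (21) shows that $Y'\setminus X$ lies within $\varepsilon r$ of the image of $y_*$.

The first translate is contained in $X$. By (20) and Lemma 2.2, the last has at least $c\varepsilon^6r^3$ sites outside $RW$. Only $o(R^3)$ of these belong to $X$.

Let $A$ be the part of $Y$ within $\varepsilon r$ of $y_*$. In one step $|Y'\setminus X|$ increases by at most $CI(A,L\setminus Y)$. By (6) and (20),

$$I(A,L\setminus Y)\le I(A,Y\setminus A)+2\kappa|A|\le C(\varepsilon r)^2.$$

Some translate therefore has $(\varepsilon r)^2\le|Y'\setminus X|\le C(\varepsilon r)^2$. By (5) and (20),

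$$P(X\cup Y')\le P(X)+\kappa|Y'\setminus X|\le p(n)+C\varepsilon^2r.$$

The monotonicity of $p$ completes the proof. □

**Proof of Theorem 4.** Suppose that a half-space bounded by a layer contains $m$ atoms of a cluster $X$ of size $n$, where

$$(\varepsilon r)^2/4\le m\le(\varepsilon r)^2/2.\tag{22}$$

Since $R_{n-m}=R_n-O(1)$, Proposition 5.2 applies at size $n-m$. Together with (8), it gives

$$P(X)\ge p(n-m)+c\sqrt m\ge p(n)+(c/2-C\varepsilon)\varepsilon r.$$

Fix $\varepsilon$ so that the last coefficient is positive. Every such cluster then has error at least a constant times $n^{1/3}$.

Now consider a sequence that relocates at most $(\varepsilon r)^2/8$ atoms per step. We may assume that $P(X_n)=O(R_n^2)$. As in Proposition 3.2, after any given time some initially empty half-space acquires more than $(\varepsilon r)^2$ atoms. Its content cannot jump over the interval (22). Hence (22) occurs infinitely often. □

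## 6 Concluding remarks

On Bravais lattices and on hcp, optimal Lennard-Jones clusters cannot be tracked by small changes, although one insertion always gives a nearly optimal energy. On Bravais lattices we have found the sharp loss for every relocation budget. In particular, a budget of $o(n^{2/3})$ atoms per step gives no better limiting loss than never moving an atom. For Bravais lattices the estimates use only that $w$ is even, positive and $O(|v|^{-6})$, so they apply to other potentials with these properties.

The infinite range of the potential is used in an essential way. It supplies the small facets of Lemma 4.1, which let optimal clusters avoid the barrier. With nearest-neighbor bonds on the cubic lattice these facets are absent, and nested optimal clusters exist [5].

We have not settled Liao's question in its original form. Our atoms stay on a fixed periodic set of sites, so elastic relaxation, twinning and icosahedral structures are excluded. Our algorithms are approximate, and the complexity of exact minimization remains open, with or without the previous solution. The results are also asymptotic and give no information about a particular small $n$.

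We close with a question suggested by Theorems 1 and 4. When the atoms move freely in space, must every sequence of optimal Lennard-Jones clusters infinitely often rearrange at least $cn^{2/3}$ atoms?
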